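# Limits of Feedback Linearization for Hyperbolic PDEs with Polynomial Volterra Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport PDE with a Volterra nonlinearity can be linearized near the origin by boundary feedback and a Volterra series change of state. Krstic (2026), who constructed this series, also asserted that it converges globally for polynomial nonlinearities. We disprove the assertion and show that divergence is the rule. For every nonzero polynomial nonlinearity with analytic kernels, of any signs, the inverse series diverges at some $L^2$ state. So does the direct series, under a nonresonance condition. The condition holds if the plant is quadratic, or is spatially invariant, or has a top kernel that is not identically zero on the diagonal. Analyticity cannot be relaxed to smoothness.

For polynomial plants with nonnegative kernels, the radius of convergence is exactly the threshold for blow-up in the region that the input cannot reach. For Krstic's example it lies between 15 and 168. Under the kernel bound $|f_m|\le m!\,D\rho^{1-m}$, the worst-case radii of convergence and of attraction are both of order $\rho/(1+D)$, and no boundary controller improves this order.

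## 1 Introduction

**Motivation.** Vazquez and Krstic [4] linearized parabolic PDEs by Volterra series, and Krstic [1] carried the method over to transport PDEs. The stability theorems in both works are local. It is natural to ask whether the locality comes from the estimates, from the use of a series, or from the plant. We study this question for the class of [1].

**Problem formulation.** The plant is
$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0\in L^2(0,1),\tag{1}$$
where $F=\sum_{m\ge2}F_m$ and
$$F_m[u](x)=\int_{T_m(x)}f_m(x,\xi)\prod_{i=1}^m u(\xi_i)\,d\xi,\qquad T_m(x)=\{0\le\xi_m\le\dots\le\xi_1\le x\}.\tag{2}$$
The kernels are real and continuous, and for some $D,\rho>0$,
$$|f_m|\le m!\,D\rho^{1-m},\qquad m\ge2.\tag{3}$$
The plant is *polynomial of degree $N$* if $f_N\not\equiv0$ and $f_m\equiv0$ for $m>N$. We write $\|\cdot\|$ for the $L^2(0,1)$ norm and $v(x)=\int_0^xu$. The example in [1, Section 10] is $F[u]=v^2/2$.

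The transformation of [1] is $w=\mathcal T[u]=u-K[u]$, with $K=\sum_{n\ge2}K_n$. Each $K_n$ has the form (2), with a kernel $k_n$ that vanishes at $\xi_n=0$ and satisfies
$$\Big(\partial_x+\sum_i\partial_{\xi_i}\Big)k_n=\text{the kernel of }\ -F_n[u]+\sum_{m=2}^{n-1}K_{n-m+1}'[u]\,F_m[u].\tag{4}$$
Here the prime denotes the Fréchet derivative. Under the feedback $U=K[u](1)$, one has $w_t=w_x$ and $w(1,t)=0$. Near the origin, $\mathcal T^{-1}$ has a Taylor series $I+\sum_{n\ge2}L_n$.

We say that $\sum K_n$ *converges globally* if it converges in $L^2$ at every real $u\in L^2$. By homogeneity, this means that $\|K_n[u]\|^{1/n}\to0$ for every such $u$. The same term is used for other series. The *radius* $R(F)$ is the supremum of the $r$ such that $\sum K_n[u]$ converges whenever $\|u\|<r$. The radius $\rho_K$ of [1] refers to squared norms and is at most $R(F)^2$.

**Summary of the paper's approach and results.** We start from the observation that $\mathcal T$ maps a state to its future outflow $u(0,\cdot)$. For polynomial plants with nonnegative kernels, this identifies $R(F)$ with a blow-up threshold (Theorem 1). It also gives the sharp worst-case size of the region of attraction under (3) (Theorem 2).

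The main result, Theorem 3, concerns polynomial plants with analytic kernels of arbitrary signs. The inverse series never converges globally. The direct series does not converge globally for any nonresonant plant (Definition 1). Comparison arguments do not apply here, since the terms may cancel and the plant may have no real blow-up. We instead concentrate the state on a short interval and obtain, in the limit, the flow of a polynomial in iterated integrals. Global convergence would pass to this flow. A growth argument in the algebra of iterated integrals then shows that no such flow is entire.

Finally, for polynomial plants whose top kernel is not identically zero on the diagonal, giving up the series does not help. No outflow-preserving transformation linearizes such a plant globally (Theorem 4).

**Relation to the global convergence claim.** Corollary 1 of [1] states that $\rho_K=\infty$ if (3) holds for arbitrarily large $\rho$. Remark 2 and Section 10 of [1] apply it to polynomial plants. Its proof lets $\rho\to\infty$ with $D$ fixed, which (3) permits only when $F=0$. Our results show that the conclusion itself fails. The local theorems of [1] are unaffected, and we make no claim about the parabolic case.

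**Relation to other work on PDE control.** The sequels [2, 3] give lower bounds on basins of attraction in terms of the kernel constants of [1]. To explain locality, [2] points to the counterexamples discussed in [4]. We know of no earlier upper bound on $R(F)$. Prediction on the region not yet reached by the input is an established design tool [5], and proving blow-up by comparison goes back to Keller [6].

**Relation to Chen–Fliess series and entire functions.** We use Fliess's algebra of iterated integrals and his causal derivatives [7, 8]. Thitsa and Gray [9] find worst-case radii of feedback connections through extremal positive series, an idea we use in Theorem 2. They, and Venkatesh and Gray [10], give examples in which feedback destroys global convergence. Theorem 3 instead asserts divergence throughout a class. It is in the spirit of the theorems of Rellich and Wittich on nonlinear ODEs without transcendental entire solutions [11], and its proof adapts Borel's growth lemma [12].

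**Organization of the paper.** Section 2 gives the outflow formula, and Sections 3 and 4 give the quantitative results. Sections 5–7 prove the main theorem. Section 8 treats transformations not given by a series, and Section 9 gives examples that test the hypotheses.

## 2 Backstepping Transformation as an Outflow Map

On the triangle $\Delta=\{x,t\ge0,\ x+t\le1\}$, the state does not depend on the input. It satisfies
$$u(x,t)=u_0(x+t)+\int_0^tF[u(\cdot,s)](x+t-s)\,ds.\tag{5}$$
For a polynomial plant, we say that $u_0$ *survives* if (5) has a solution on $\Delta$ with $\sup_t\|u(\cdot,t)\|_{L^2(0,1-t)}<\infty$. Such a solution is unique by Grönwall's inequality. If $u_0$ does not survive, no input keeps the state bounded in $L^2$ for $0\le t\le1$.

Put $u^{(1)}(x,t)=u_0(x+t)$. For $n\ge2$, let $u^{(n)}$ be the part of degree $n$ in $u_0$ of the integral in (5), evaluated on $u^{(1)}+\dots+u^{(n-1)}$. For small complex $u_0$, the contraction principle gives a solution holomorphic in $u_0$, and $\sum u^{(n)}$ is its Taylor series.

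**Lemma 1 (Outflow formula).** *For $n\ge2$, $K_n[u_0](t)=-u^{(n)}(0,t)$. Thus $\mathcal T[u_0](t)=u(0,t)$ for small $u_0$.*

*Proof.* Suppose first that the kernels and $u_0$ are smooth. Equation (4) says that $w=u-K[u]$ satisfies $w_t=w_x$ at each degree in $u_0$. Also $K[u](0)=0$. Hence $\mathcal T[u_0](t)=w(t,0)=w(0,t)=u(0,t)$ at each degree. Each degree depends continuously on $u_0\in L^2$ and on finitely many kernels in the supremum norm, so the general case follows by approximation. ∎

## 3 Nonnegative Kernels: Exact Radius of Convergence

**Theorem 1 (The radius is the blow-up threshold).** *Let the plant be polynomial, with all $f_m\ge0$. For $u_0\ge0$, the series $\sum K_n[u_0]$ converges if and only if $u_0$ survives. Moreover,*
$$R(F)=\inf\{\|u_0\|:u_0\text{ does not survive}\}.$$

*Proof.* For nonnegative data, each $u^{(n)}$ is nonnegative and is nondecreasing in $t$ along the lines $x+t=\mathrm{const}$. For general data, $|u^{(n)}|$ is bounded by the corresponding term for $|u_0|$.

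Suppose that the series converges at $|u_0|$. By Lemma 1,
$$\sum_n|u^{(n)}(x,t)|\le\mathcal T[|u_0|](x+t).$$
By dominated convergence, $u_0$ survives and the series converges at $u_0$.

Conversely, let $u_0\ge0$ survive. Its solution is nonnegative, since it is obtained by Picard iteration on successive short intervals. By induction in (5), it dominates every partial sum of $\sum u^{(n)}$. Since $F[u]$ is bounded on $\Delta$, the sum $\sum_n|K_n[u_0](x)|$ is bounded in $x$, so the series converges. Both assertions follow, since $|u_0|$ and $u_0$ have the same norm. ∎

The next lemma produces states that do not survive.

**Lemma 2 (Blow-up by comparison).** *Let $c,\mu>0$ and $N\ge2$. Let $V$ be measurable on a rectangle $[0,\zeta_1]\times[0,t_1]$, with values in $[0,\infty]$, and suppose that*
$$V(\zeta,t)\ge\mu+c\int_0^t\!\int_0^\zeta V^N.\tag{6}$$
*Then $V=\infty$ wherever $c\mu^{N-1}\zeta t\ge6$.*

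*Proof.* Put $\nu=2/(N-1)$, $\tau=c\mu^{N-1}\zeta t/6$, and $\varphi=\mu(1-\tau)^{-\nu}$. For $\tau<1$,
$$\varphi_{\zeta t}=\tfrac16c\mu^N\nu(1+\nu\tau)(1-\tau)^{-\nu-2}\le c\varphi^N.$$
So $\varphi$ satisfies the reverse of (6). On each rectangle with a corner at the origin on which $\tau<1$, we get $(\varphi-V)_+\le C\iint(\varphi-V)_+$, and hence $V\ge\varphi$. The right side of (6) is therefore at least $\varphi$ when $\tau<1$. It is nondecreasing in both variables, so it is infinite when $\tau\ge1$. ∎

Apply the lemma to
$$F[u]=cv^N,\qquad u_0=5\mu\,\mathbf 1_{[2/5,\,3/5]},\qquad \|u_0\|=\sqrt5\,\mu,\qquad c\mu^{N-1}>75/2.\tag{7}$$
The sum $u=\sum u^{(n)}$, with values in $[0,\infty]$, satisfies (5). Hence $V(\zeta,t)=v(3/5+\zeta-t,t)$ satisfies (6) on $[0,2/5]^2$, and is infinite near the far corner. It follows that $\sum K_n[u_0](x)=-\infty$ for all $x$ near $1$, including $x=1$. The state (7) does not survive.

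**Proposition 1 (The example of [1]).** *For $F[u]=v^2/2$,*
$$15\le R(F)\le75\sqrt5<168.$$

*Proof.* The upper bound is (7). For the lower bound, let $u_0\ge0$ and let $p$ be a partial sum of $\sum u^{(n)}$. Then $0\le p_t-p_x\le\frac12(\int_0^xp)^2$. The norm $y(t)=\|p(\cdot,t)\|_{L^2(0,1-t)}$ therefore satisfies
$$yy'\le\tfrac16\Big(\int_0^{1-t}p\Big)^3\le\tfrac16(1-t)^{3/2}y^3.$$
Hence $1/y(t)\ge1/\|u_0\|-1/15$. If $\|u_0\|<15$, monotone convergence shows that $u_0$ survives. As in the proof of Theorem 1, the series then converges at all states of norm less than $15$. ∎

The state simulated in [1] has norm about $8.8$, so it lies inside the ball of convergence.

Divergence in this one example also spreads to almost every perturbation of an arbitrary plant.

**Corollary 1 (Generic divergence of the feedback).** *Let $F$ satisfy (3). For almost every $c\in\mathbb R$, the feedback series $\sum K_n[u](1)$ of the plant $F+cv^2/2$ diverges at some multiple of $\mathbf 1_{[2/5,3/5]}$.*

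*Proof.* Let $u_0$ be the state in (7) with $\mu=76$. By induction in (5), $p_n(c)=K_n[u_0](1)$ is a polynomial of degree at most $n-1$. Its coefficient $q_n$ of $c^{n-1}$ is the corresponding term for the plant $v^2/2$. Since $\sum|q_n|=\infty$, we have $|q_n|\ge n^{-2}$ for infinitely many $n$.

Pólya's inequality states that, for a monic polynomial $p$ of degree $d$, the set $\{c\in\mathbb R:|p(c)|\le\tau^d\}$ has measure at most $4\tau$ [13, Chapter 5]. Thus the set where $|p_n(c)|\le B\lambda^{-n}$ for all $n$ has measure at most
$$\lim_n4(Bn^2\lambda^{-n})^{1/(n-1)}=4/\lambda.$$
These sets increase with $B$, and their union contains every $c$ for which the series converges at $\lambda u_0$. Let $\lambda\to\infty$. ∎

## 4 Sharp Size of the Region of Attraction

**Theorem 2 (Worst case under the factorial bound).** *Let $r_*=\rho/(1+D)$.*

*(i) Every plant satisfying (3) has $R(F)\ge r_*/2$. Its linearizing feedback brings every state with $\|u_0\|\le r_*/64$ to zero at time $1$.*

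*(ii) Some polynomial plant satisfying (3) has a state with $\|u_0\|<168\,r_*$ that does not survive and at which the series diverges.*

*Proof.* (i) Let $u_0$ be complex, with $\mu=\|u_0\|\le r_*/2$. Its terms $u^{(n)}$ are dominated by those for the state $|u_0|$ and the plant $g(v)=Dv^2/(\rho-v)$, whose kernels give equality in (3). Since $\rho-r_*=Dr_*$,
$$g(2\mu)\le4\mu^2/r_*\le2\mu.$$
By induction, the dominating partial sums have $L^1(0,1-t)$ norm at most $\mu+t(1-t)g(2\mu)\le2\mu$. Hence
$$\sum_n|K_n[u_0](x)|\le4\|u_0\|^2/r_*,$$
which proves the first claim.

On the ball of radius $r=r_*/32$, this bound gives $\|K[u]\|\le\|u\|/8$, and Cauchy's inequality gives $\|K'[u]\|\le1/2$. So $u\mapsto w+K[u]$ is a contraction of that ball whenever $\|w\|\le7r/8$. If $\|u_0\|\le r/2$, the target state satisfies $\|w(\cdot,t)\|\le9r/16$ for all $t$. The closed-loop mild solution $\mathcal T^{-1}[w(\cdot,t)]$ of [1, Section 8] therefore exists for all $t$ and vanishes for $t\ge1$.

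(ii) Use (7) with $c=D\rho^{1-N}$. If $D\ge1$, take $N=2$ and $\mu$ slightly above $75\rho/(2D)$, which is at most $75r_*$. If $D<1$, take $\mu=2\rho\le4r_*$ and choose $N$ so that $2^{N-1}D>75/2$. ∎

## 5 Analytic Kernels: Reduction to a Model Flow

We now drop all sign conditions.

**Assumption 1.** The plant is polynomial of degree $N\ge2$. Each $f_m$ is real analytic in a neighborhood of the closed simplex $\{0\le\xi_m\le\dots\le\xi_1\le x\le1\}$.

Near the origin, write
$$f_m(x,\xi)=\sum_{i,j\ge0}x^i\,h_{mij}(x-\xi_1,\dots,x-\xi_m),$$
where $h_{mij}$ is a homogeneous polynomial of degree $j$. If $f_m\not\equiv0$, let $(j_m,i_m)$ be the lexicographically least pair $(j,i)$ with $h_{mij}\ne0$.

**Definition 1 (Nonresonance).** Let $(\beta,\alpha)$ be the lexicographically least of the pairs
$$\Big(\frac{j_m+m}{m-1},\ \frac{i_m+1}{m-1}\Big),\qquad f_m\not\equiv0,$$
and let $\mathcal I$ be the set of $m$ that attain it. The plant is *nonresonant* if $\mathcal I$ has one element.

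Each of the following implies nonresonance.

- Only one kernel is nonzero, as in every quadratic plant.
- The kernels are spatially invariant, that is, they depend only on the $x-\xi_i$. Then all $i_m=0$, so the second coordinates are distinct.
- $f_N(x,x,\dots,x)\not\equiv0$. Then $j_N=0$, so $m=N$ has the strictly smallest first coordinate.

Let $P_m$ be the operator (2) with kernel $h_{mi_mj_m}(x-\xi_1,\dots,x-\xi_m)$. The *model flow* is the ODE in $L^2(0,1)$
$$\partial_tZ=P(t)[Z],\qquad P(t)=-\sum_{m\in\mathcal I}t^{i_m}P_m.\tag{8}$$
Let $\Psi$ be the map $Z(0)\mapsto Z(1)$, defined near the origin.

**Lemma 3 (Transfer of global convergence).** *Let Assumption 1 hold. If the series of $\mathcal T^{-1}$ converges globally, so does that of $\Psi$. If the series of $\mathcal T$ converges globally, so does that of $\Psi^{-1}$.*

*Proof. Step 1: Choice of scales.* Let $p<q$ be positive multiples of $(N-1)!$. Define the integers $\kappa=p\alpha+q\beta$ and
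$$e_{mij}=p\,[\,i+1-\alpha(m-1)\,]+q\,[\,j+m-\beta(m-1)\,].$$
Suppose that $h_{mij}\neq0$. Then the second bracket is nonnegative. If it is zero, the first bracket is nonnegative, and it vanishes only for $m\in\mathcal I$ and $(i,j)=(i_m,j_m)$. If the second bracket is positive, it is at least $1/(N-1)!$, while the first is at least $-\alpha N$. Taking $q/p$ large, we obtain $e_{mij}\ge0$, with equality exactly for the terms kept in (8).

*Step 2: Restriction to a window.* For small $\delta>0$, put $a=\delta^p$ and $\epsilon=\delta^q$. Define
$$\mathsf E\phi(x)=\delta^{-\kappa}\phi\Big(\frac{x-a}{\epsilon}\Big)\mathbf 1_{[a,a+\epsilon]}(x),\qquad \mathsf Rw(\zeta)=\delta^\kappa w(a+\epsilon\zeta),\qquad \mathcal S_\delta=\mathsf R\,\mathcal T\,\mathsf E.$$
Both $\mathcal T$ and $\mathcal T^{-1}$ fix zero, and their values on $[0,x]$ depend only on the argument on $[0,x]$. Hence $\mathcal S_\delta^{-1}=\mathsf R\,\mathcal T^{-1}\mathsf E$ near the origin. Global convergence thus passes from $\mathcal T^{\pm1}$ to $\mathcal S_\delta^{\pm1}$.

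*Step 3: Holomorphic dependence on $\delta$.* For small $\phi$, let $u$ solve (5) with $u_0=\mathsf E\phi$. It vanishes for $x+t<a$. The function
$$Z(\zeta,s)=\delta^\kappa u(as+\epsilon\zeta,\,a(1-s)),\qquad 0\le\zeta,s\le1,$$
has $Z(\cdot,1)=\phi$. Its derivative $\partial_sZ$ is the Volterra polynomial in $Z$ with kernels
$$-\sum_{i,j}\delta^{e_{mij}}(s+\delta^{q-p}\zeta)^i\,h_{mij}(\zeta-\zeta_1,\dots,\zeta-\zeta_m).\tag{9}$$
Next, the function $\delta^\kappa u(\epsilon\zeta,a+\epsilon\tau)$ solves (5) in the variables $(\zeta,\tau)$, with initial state $Z(\cdot,0)$ and kernels
$$\sum_{i,j}\delta^{e_{mij}+(q-p)(i+1)}\,\zeta^i\,h_{mij}(\zeta-\zeta_1,\dots,\zeta-\zeta_m).\tag{10}$$
By Lemma 1, its outflow is $\mathcal S_\delta[\phi]$.

The kernels (9) and (10) are holomorphic and uniformly bounded for complex $\delta$ in a disc about $0$. By the contraction principle, the two stages define a holomorphic map $(\delta,\phi)\mapsto\mathcal S_\delta[\phi]$ on this disc times a ball of complex $L^2$. It satisfies $\|\mathcal S_\delta[\phi]-\phi\|\le C\|\phi\|^2$. The same then holds for $\mathcal S_\delta^{-1}$ on a smaller ball. At $\delta=0$, the kernels (10) vanish and the kernels (9) are those of (8). Hence $\mathcal S_0=\Psi^{-1}$.

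*Step 4: Passage to $\delta=0$.* Fix $\phi$. The terms of degree $n$ of $\mathcal S_\delta^{\pm1}[\phi]$ are holomorphic in $\delta$, and Cauchy's inequality bounds them by $C^n$. Under the respective hypothesis, the $n$th roots of their norms tend to zero for all small $\delta>0$. Lemma 6 in the Appendix gives the same at $\delta=0$. ∎

## 6 Model Flow: Divergence

In this section we suppose that the series of $\Psi$ converges globally, and derive a contradiction.

### 6.1 Iterated integrals on complex paths

A *path* is a finite list $\gamma=((a_1,b_1),\dots,(a_j,b_j))$ of vectors in $\mathbb C^2$. We regard it as the polygonal curve $(\gamma^0,\gamma^1)$ with these increments. If all $a_i>0$, it represents the step function with step lengths $a_i$ and heights $b_i/a_i$, observed at $\zeta=\sum a_i$.

For words $\omega$ in the letters $0,1$, define
$$S_\varnothing=1,\qquad S_{\omega e}(\gamma)=\int_\gamma S_\omega\,d\gamma^e,$$
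where the integrand is evaluated on the initial pieces of $\gamma$. The $S_\omega$ are linearly independent. Their complex span $\mathcal W$ is an algebra, whose multiplication rule holds on all piecewise smooth curves [7]. The *degree* of a word is its number of letters $1$.

For $e=0,1$, let $\partial_eG(\gamma)$ be the derivative at $\tau=0$ of $G$ on $\gamma$ extended by the segment $(\tau,0)$ or $(0,\tau)$, respectively. These causal derivatives are derivations. On $S_\omega$, the operator $\partial_e$ deletes the last letter if it is $e$, and gives zero otherwise.

With $\zeta_0=\zeta$, the kernel $\prod_{r=0}^{m-1}(\zeta_r-\zeta_{r+1})^{p_r}/p_r!$ corresponds to the word $10^{p_{m-1}}\cdots10^{p_0}$. Thus, for $m\in\mathcal I$,

> $P_m$ is a nonzero combination of words that begin with $1$, have degree $m$, and have length $\beta(m-1)$.

The algebra $\mathcal W$ is closed under integration along the path. Hence induction on the degree in (8) gives
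$$Z(t)=\phi+\sum_{n\ge2}t^{\alpha(n-1)}z_n[\phi],\qquad \phi=Z(0).$$
Here $z_n\in\mathcal W$ is a combination of words of degree $n$ and length $\beta(n-1)$. It is zero unless $\alpha(n-1)$ and $\beta(n-1)$ are integers. For $m=\min\mathcal I$, we have $z_m=-P_m/(i_m+1)\ne0$.

**Lemma 4 (Extension to complex paths).** *For every $\lambda>0$, the series*
$$z(t,\gamma)=\sum_{n\ge2}t^{\alpha(n-1)}z_n(\gamma)$$
*converges uniformly and is bounded on the set $\{|t|\le\lambda,\ |a_i|,|b_i|\le\lambda i^{-2}\}$, where the number of segments is arbitrary.*

*Proof. Step 1: Compact sets of states.* Apply Lemma 6 to $\tau\mapsto z_n[\phi+\tau\psi]$, first for real and then for complex $\phi,\psi$. It shows that $\sum z_n$ converges locally uniformly on every complex line in complex $L^2$.

Zorn's theorem states that a map between complex Banach spaces is holomorphic if it is holomorphic on every complex line and continuous near one point [14, §36]. So $\sum z_n$ is holomorphic, and hence bounded on compact sets. Cauchy's inequality on $\{\tau\phi:|\tau|=r,\ \phi\in\mathcal C\}$, with $r$ arbitrary, now gives
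$$\sup_{\phi\in\mathcal C}\|z_n[\phi]\|^{1/n}\to0\quad\text{for every compact }\mathcal C.$$

*Step 2: Real paths.* Consider the paths in the box
$$\tfrac18i^{-2}\le a_i\le\tfrac14i^{-2},\qquad -\tfrac14i^{-2}\le b_i\le\tfrac14i^{-2}.$$
Extend their step functions by zero to $[0,1]$. These functions are bounded by $2$, and their steps after the $k$th have total length at most $1/(4k)$. They therefore form a precompact set in $L^2$.

After the last step there remains an interval of length at least $1/2$, on which $z_n[\phi]$ is a polynomial of degree at most $\beta n$. Expansion in Legendre polynomials bounds its value at the left endpoint by $\sqrt2(\beta n+1)\|z_n[\phi]\|$. Thus $|z_n(\gamma)|\le\varepsilon_n^n$ on the box, where $\varepsilon_n\to0$ does not depend on the number of segments.

*Step 3: Complex paths.* Let $\gamma_c$ be the center of the box and let $s=32(\lambda+1)$. A path in the statement can be written as $\gamma_c+s\gamma'+\mathrm i s\gamma''$, where $\gamma',\gamma''$ are real and their $i$th entries are at most $i^{-2}/32$ in modulus. The polynomial $z_n(\gamma_c+s_1\gamma'+s_2\gamma'')$ has degree at most $\beta n$ and is bounded by $\varepsilon_n^n$ on $[-1,1]^2$.

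Apply Bernstein's inequality $|p(s)|\le(1+2|s|)^{\deg p}\max_{[-1,1]}|p|$ in each variable. This gives $|z_n(\gamma)|\le(1+2s)^{2\beta n}\varepsilon_n^n$, which proves the lemma. ∎

Let $\mathcal R$ be the algebra of functions $G(t,\gamma)$ that are limits of sequences in $\mathcal W[t]$, locally uniformly on $\mathbb C\times(\mathbb C^2)^j$ for each $j$. It contains $z$. It is closed under $\partial_0,\partial_1,\partial_t$, and under integration in $t$ or along the path.

The flow moves $\gamma$ to the curve $\hat\gamma$ given by
$$d\hat\gamma^0=d\gamma^0,\qquad d\hat\gamma^1=d\gamma^1+z\,d\gamma^0.$$
For $G\in\mathcal W[t]$, put $\widehat G(t,\gamma)=G(t,\hat\gamma)$. This defines an algebra homomorphism into $\mathcal R$, and
$$\partial_1\widehat G=\widehat{\partial_1G},\qquad \partial_0\widehat G=\widehat{\partial_0G}+z\,\widehat{\partial_1G}.\tag{11}$$
Equation (8), read degree by degree, becomes
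$$\partial_tz=\widehat P,\qquad z|_{t=0}=0.\tag{12}$$

### 6.2 An order of growth

We next compare functions with $z$ on a scale on which differentiation has no cost.

**Lemma 5 (Order function).** *There is a function $\operatorname{ord}:\mathcal R\to[-\infty,\infty]$ with the following properties on elements of order less than $\infty$.*

*(i) $\operatorname{ord}(G+H)\le\max(\operatorname{ord}G,\operatorname{ord}H)$ and $\operatorname{ord}(GH)\le\operatorname{ord}G+\operatorname{ord}H$.*

*(ii) $\operatorname{ord}1=0$, $\operatorname{ord}G^n=n\operatorname{ord}G$, and $\operatorname{ord}(ct^iG)=\operatorname{ord}G$ for constants $c\neq0$.*

*(iii) The operators $\partial_0,\partial_1,\partial_t,\int_0^t$ do not increase the order.*

*(iv) $1\le\operatorname{ord}z\le2$ and $\operatorname{ord}\widehat{S_\omega}\le2\deg\omega$.*

*Proof.* Let $M(r,j,\lambda)$ be the maximum of $|z|$ on
$$\Omega(r,j,\lambda)=\{|t|\le r,\ |a_i|\le i^{-2},\ |b_i|\le\lambda i^{-2},\ 1\le i\le j\}.$$
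Some $z_n$ with $n\ge2$ is nonzero on paths with $j_0$ segments, for some $j_0$. It is homogeneous of degree $n$ in the $b_i$. So Cauchy's inequality gives $M(1,j_0,\lambda)\ge\lambda$ for large $\lambda$.

Fix a large $\lambda$ and start from $(r,j)=(1,j_0)$. Write $\ell=\log M(r,j,\lambda)$. As long as
$$M(r+1/\ell,\ j+\lceil\ell\rceil,\ \lambda)>e^{2\ell},$$
replace $(r,j)$ by $(r+1/\ell,\,j+\lceil\ell\rceil)$. Each replacement at least doubles $\ell$. Hence $r\le2$ and $j\le j_0+2\ell$ throughout. By Lemma 4, the process stops. Let $r,j,\ell$ now denote the final values. They depend on $\lambda$, and $\ell\ge\log\lambda$.

Define
$$\Omega_\lambda^\theta=\Omega(r+\theta/\ell,\ j+\lfloor\theta\ell\rfloor,\ \lambda),\qquad \operatorname{ord}G=\sup_{0\le\theta<1}\ \limsup_{\lambda\to\infty}\ \frac1\ell\log\max_{\Omega_\lambda^\theta}|G|.$$
Properties (i) and (ii) follow directly, with the maximum principle in $t$ for the last claim of (ii).

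For (iii), fix $\theta<\theta'<1$ and take $\lambda$ large. From any point of $\Omega_\lambda^\theta$, we can move $t$ by $(\theta'-\theta)/\ell$, or append a segment of size $c\ell^{-2}$, and stay in $\Omega_\lambda^{\theta'}$. By Cauchy's inequality, a derivative costs a factor $O(\ell^2)$, which does not affect the order. Integration in $t$ costs a bounded factor.

The stopping rule gives $1\le\operatorname{ord}z\le2$. Initial pieces of a path in $\Omega_\lambda^\theta$, padded with zero segments, remain in that set. Hence $\hat\gamma^0$ has variation at most $2$, and $\hat\gamma^1$ has variation at most $2\lambda+2e^{2\ell}\le4e^{2\ell}$. This proves (iv). ∎

### 6.3 The contradiction

The idea is as follows. If the linearization of (8) had large coefficients, their high powers would appear in derivatives of $z$. But no derivative of $z$ has order above $2$. So these coefficients are small, and the nonlinearity of $P$ then lets us recover $z$ from them.

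**Proposition 2 (No entire model flow).** *The series of $\Psi$ does not converge globally.*

*Proof. Step 1: The linearized equation.* Adjoin variables $y_0,y_1,\dots$ of degree one to $\mathcal W[t]$, and set $\widehat{y_k}=\partial_0^kz$. On this polynomial ring, let $\partial_0,\partial_1$ act on the coefficients only, and define
$$\mathsf d=\partial_0+y_0\partial_1+\sum_{k\ge0}y_{k+1}\frac{\partial}{\partial y_k},\qquad E_0=\partial_1,\qquad E_j=\frac{\partial}{\partial y_{j-1}}\quad(j\ge1).$$
Put $B_0=1$ and $B_j=\partial_1\partial_0^{j-1}z$ for $j\ge1$. By (11) and the chain rule,
$$\partial_0\widehat G=\widehat{\mathsf dG},\qquad \partial_1\widehat G=\sum_{j\ge0}B_j\,\widehat{E_jG}.$$

The commutator $[E_j,\mathsf d]$ equals $E_{j-1}$ for $j\ge1$. Use the same relation to define $E_{-1},E_{-2},\dots$. Then
$$E_j\mathsf d^k=\sum_i\binom ki\mathsf d^iE_{j-k+i}.$$
Set $A_l=\widehat{E_{1-l}P}$ for $l\ge1$, and note that $E_jP=0$ for $j\ge1$. Applying $\partial_1\partial_0^{k-1}$ to (12) gives, for $k\ge1$,
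$$\partial_tB_k=\sum_{\substack{i+j+l=k\\ i,j\ge0,\ l\ge1}}\binom{k-1}{i}(\partial_0^iA_l)\,B_j,\qquad B_k|_{t=0}=0.\tag{13}$$
The operator $\mathsf d$ preserves degree, and each $E_j$ lowers it by one. Lemma 5 therefore gives
$$\operatorname{ord}A_l\le2N,\qquad \operatorname{ord}B_k\le2\qquad\text{for all }l,k.\tag{14}$$

*Step 2: All $A_l$ and $B_k$ have order at most zero.* Let $\sigma=\sup_l(\operatorname{ord}A_l)/l$, and suppose that $\sigma>0$. By (14), the supremum is attained, and only at finitely many $l$. Let $l_*$ be the largest of them, and put $A=A_{l_*}$.

Induction in (13) gives $\operatorname{ord}B_k\le k\sigma$. The terms of (13) with $i\ge1$ or $l>l_*$ have order strictly less than $k\sigma$. Hence, for $k\ge l_*$,
$$AB_{k-l_*}=\partial_tB_k-\sum_{l<l_*}A_lB_{k-l}+R_k,\qquad \operatorname{ord}R_k<k\sigma.\tag{15}$$

Call an index $j\ge0$ *good* if $\operatorname{ord}(A^nB_j)<(nl_*+j)\sigma$ for some $n\ge1$. The inequality then holds for all larger $n$. By (14), every large index is good. If $k$ is good, then for large $n$ the function
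$$A^{n+1}\partial_tB_k=A\,\partial_t(A^nB_k)-n(\partial_tA)\,A^nB_k$$
has order less than $((n+1)l_*+k)\sigma$.

Suppose that $j+1,\dots,j+l_*$ are good. Multiply (15), with $k=j+l_*$, by $A^{n+1}$ for a large $n$. Every term on the right has order less than $((n+2)l_*+j)\sigma$, so $j$ is good. By downward induction, $0$ is good. This says that $\operatorname{ord}A^n<nl_*\sigma=n\operatorname{ord}A$, contrary to Lemma 5(ii).

Thus $\operatorname{ord}A_l\le0$ for all $l$. Another induction in (13) gives
$$\operatorname{ord}B_k\le0\qquad\text{for all }k.\tag{16}$$

*Step 3: Recovery of $z$.* Let
$$\mathcal M=\{G\in\mathcal W[t]:\ \operatorname{ord}(\partial_1\partial_0^k\widehat G)\le0\text{ for all }k\ge0\}.$$
By (12) and (16), $P\in\mathcal M$. Consider the elements $\partial_{e_1}\cdots\partial_{e_r}P$, $r\ge0$, that lie in $\mathcal M$ and contain a word of degree at least two. These include $P$, and $r$ is bounded. Choose such an element $G$ with $r$ maximal, and put $H=\partial_1G$.

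Since $\widehat H=\partial_1\widehat G$, we have $\operatorname{ord}\widehat H\le0$, and so $H\in\mathcal M$. By maximality, all words of $H$ have degree at most one. Every nonempty word of $H$ begins with $1$. The words of degree one all come from the same $P_m$, so they have the same length. Consequently,
$$H=c(t)+c'\,t^i\,S_{10^p}$$
for some polynomial $c(t)$, constant $c'$, and integers $i,p\ge0$.

Suppose that $c'=0$. Then every word of $G$ of degree at least two ends in $0$, so $\partial_0G$ still contains a word of degree at least two. By (11),
$$\partial_1\partial_0^k\,\widehat{\partial_0G}=\partial_1\partial_0^{k+1}\widehat G-c(t)B_{k+1}.$$
By (16), $\partial_0G\in\mathcal M$, contrary to maximality.

Hence $c'\ne0$. By (11), $\partial_0^{p+1}\widehat H=c't^iz$. Therefore $\operatorname{ord}z\le0$, which contradicts Lemma 5(iv). ∎

## 7 Main Result: No Global Convergence

**Theorem 3 (Divergence for polynomial plants with analytic kernels).** *Let Assumption 1 hold.*

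*(i) There is a real $w\in L^2(0,1)$ at which the inverse series $\sum L_n[w]$ diverges in $L^2$.*

*(ii) If the plant is nonresonant, there is a real $u\in L^2(0,1)$ at which the direct series $\sum K_n[u]$ diverges in $L^2$. In particular, $R(F)<\infty$. This holds if the plant has a single nonzero kernel, or has spatially invariant kernels, or has $f_N(x,\dots,x)\not\equiv0$.*

*Proof.* Part (i) follows from Lemma 3 and Proposition 2.

For (ii), let $\mathcal I=\{m\}$. Then $\Psi$ and $\Psi^{-1}$ are the flow maps of $\dot Z=P_m[Z]$ at the times $-1/(i_m+1)$ and $1/(i_m+1)$. In the time-$\tau$ map of this flow, only the degrees $1+k(m-1)$ occur, and the term of that degree is $\tau^k$ times a fixed operator. So the terms of $\Psi$ and $\Psi^{-1}$ agree up to sign. By Proposition 2, neither series converges globally, and Lemma 3 completes the proof. ∎

## 8 Transformations Not Given by a Series

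A divergent series may still have a continuation to all real states. Any such continuation that linearizes the plant and keeps the backstepping relation $w(0,t)=u(0,t)$ must be the outflow map $u_0\mapsto u(0,\cdot)$. Global linearization would require this map to be a bijection of $L^2(0,1)$.

**Theorem 4 (No global outflow-preserving linearization).** *Let the plant be polynomial of degree $N$, with continuous kernels and $f_N(x,\dots,x)\not\equiv0$. Then either some state does not survive, or the outflow map is not onto $L^2(0,1)$. The first alternative holds if $N$ is even or if $f_N(x,\dots,x)>0$ for some $x$.*

*Proof.* Choose $c>0$ and $J=[x_0-\epsilon,x_0+3\epsilon]\subset(0,1)$ such that $f_N$ has one sign, and $|f_N|\ge2cN!$, when all its arguments lie in $J$. Let $u_*=h\mathbf 1_{[x_0,x_0+2\epsilon]}$, with $h$ large.

*Step 1: Positive sign.* Suppose that $u_*$ survives. Put $Z(\eta,t)=u(x_0+\eta-t,t)$ on $[0,2\epsilon]\times[0,\epsilon]$, and $Y=\int_0^\eta Z$. As long as $Z\ge0$,
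$$Z_t\ge2cY^N-C\sum_{2\le m<N}Y^m\ge cY^N-C',\qquad Z(\cdot,0)=h,\tag{17}$$
where $C'$ does not depend on $h$. The function $Z$ is continuous in $t$, uniformly in $\eta$. For $h>2C'\epsilon$, the bound $Z\ge h/2+c\int_0^tY^N$ therefore holds throughout. Then $V(\zeta,t)=Y(\epsilon+\zeta,t)$ satisfies (6) on $[0,\epsilon]^2$, with $\mu=h\epsilon/2$. For large $h$, Lemma 2 gives a contradiction.

If $N$ is even, the substitution $u\to-u$ reverses the sign of $f_N$, so this step covers both signs.

*Step 2: Negative sign.* Suppose that all states survive and that the outflow map is onto. Solutions satisfy
$$u(x,t)=u(0,x+t)-\int_0^xF[u(\cdot,x+t-\xi)](\xi)\,d\xi.$$
By Grönwall's inequality in $x$, the outflow on $[t_1,t_2]$ determines the solution for $t\ge t_1$, $x+t\le t_2$.

Let $w_*$ be the outflow of $u_*$, extended by zero to negative times. It vanishes before time $x_0$. Let $u$ be a solution with outflow $w_*(t-\epsilon)$. Then $u=0$ for $x+t<x_0+\epsilon$, and $u(\cdot,\epsilon)=u_*$ on $[0,1-\epsilon]$. The time-reversed function $Z(\eta,t)=u(x_0+\eta+t,\epsilon-t)$ satisfies (17). This is impossible, as in Step 1. ∎

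## 9 Three Examples

**Analyticity is needed.** Let $a,b\ge0$ be smooth and nonzero, with supports in $[3/4,1]$ and $[0,1/4]$, respectively. Put
$$F[u](x)=a(x)\Big(\int_0^xbu\Big)^2.$$
On $\Delta$, the nonlinearity acts only where $x\ge3/4$, and hence only for $t\le1/4$. It reads the state only where $x+t\le1/2$, and there $u(x,t)=u_0(x+t)$. So $K=K_2$. Moreover, $K_2[u]$ depends only on $u|_{[0,1/2]}$ and is supported in $[3/4,1]$. Hence $\mathcal T^{-1}=I+K_2$. This quadratic plant has a smooth kernel and is globally linearizable. It also shows that the diagonal condition in Theorem 4 cannot be dropped.

**Finite degree is needed in Theorem 3(ii).** Let $Q$ be the quadratic Volterra operator with kernel $-\xi_2$. Define
$$F_2[u]=v^2/2,\qquad F_{m+1}[u]=Q'[u]F_m[u].$$
By (4), this plant has $K=Q$. Its kernels are polynomials. Apply the estimate $|Q'[u]h(x)|\le\|u\|_{L^1}\int_0^x|h|$ repeatedly, with a different $u$ in each factor. It gives $|f_m|\le m!/(m-2)!$, so $F$ is entire.

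**Divergence does not require real blow-up.** For $F[u]=-v^3$,
$$\frac{d}{dt}\,\frac12\int_0^{1-t}u^2\,dx=-\frac12u(0,t)^2-\frac14v(1-t,t)^4\le0.$$
Every state survives. Nevertheless, by Theorem 3, each of the two series diverges at some state. By Theorem 4, the outflow map is not onto.

## 10 Conclusions

The locality of the design in [1] cannot be removed by better estimates. Under the factorial bound, the design already attains the best worst-case radius of attraction, up to an absolute constant. No nonzero polynomial plant with analytic kernels has a globally convergent inverse series, and no nonresonant one has a globally convergent direct series.

We have not decided whether a resonant plant can have a globally convergent direct series. Also, Theorem 3 concerns the transformation as a whole. Divergence of the scalar feedback $K[u](1)$ is proved here only for the plants in (7) and in Corollary 1.

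## Appendix: Propagation of Smallness

The following is a standard consequence of the theory of harmonic measure [13, Chapter 4].

**Lemma 6.** *Let $g_n$ be holomorphic maps from a disc $B\subset\mathbb C$ into a Banach space, with $\|g_n\|\le C^n$. If $\|g_n\|^{1/n}\to0$ at every point of a line segment in $B$, then $\|g_n\|^{1/n}\to0$ locally uniformly in $B$.*

*Proof.* Let $J$ be a compact subsegment of positive length. The functions $\psi_n=n^{-1}\log\|g_n\|-\log C$ are subharmonic and nonpositive. For $\delta\in B\setminus J$, let $\omega_\delta$ be harmonic measure in $B\setminus J$. Then $\omega_\delta(J)>0$, and
$$\psi_n(\delta)\le\int_J\psi_n\,d\omega_\delta\to-\infty$$
by Fatou's lemma. By Harnack's inequality, the convergence is uniform on each circle in $B$ that surrounds $J$. The maximum principle extends it to the interior of the circle. ∎
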